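# Optimal false data injection on distributed estimation of a stable process, and the value of alarm feedback under long detection windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider false data injection against a network of Kalman-consensus filters that track a stable linear Gaussian process. An attacker who knows the model controls the sensors of some nodes. It wants all estimates to stay near a target, while each node runs a $\chi^2$ detector with window $J$. Choraria, Chattopadhyay, Mitra and Ström proved that the Lagrange multiplier of a myopic linear attack converges to a set, if a fresh trajectory is simulated in every slot. Under strict feasibility, we give an attack whose multiplier converges to a point along the actual trajectory, and which solves their relaxed problem over all causal attacks. We then treat the exact constraint on the alarm rate, with thresholds proportional to $J$, and find the limiting optimal deviation as $J\to\infty$. Suppose further that the thresholds are nondegenerate and that some binding detector contains noise hidden from the attacker. Without access to the alarms, the optimum exceeds its limit by an explicit constant times $\sqrt{\log J/J}$, asymptotically. With one alarm bit per slot, the excess is $J^{-2/3}$ times a factor between orders $(\log J\log\log J)^{1/3}$ and $\log^6J$. Access to all measurements does not improve the exponent $2/3$.

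## I. Introduction

Many cyber-physical systems estimate a physical process through a network of agents that combine their own measurements with messages from neighbors. A false data injection (FDI) attack on a few sensors can therefore corrupt the estimates of the whole network. To assess a detector, one needs to know how well the best attack performs against it, and which information makes that attack stronger.

For a single estimator, known designs include linear attacks on the innovations [2], finite-horizon steering by dynamic programming [3], attacks with divergence or likelihood measures of stealth [4], [5], and budgeted attack schedules [6]. Zero-alarm attacks on the windowed $\chi^2$ detector are studied in [7], and [8] computes attacks by value iteration.

The closest work is [1], which introduced the steering problem for the Kalman-consensus filter (KCF) [9]. There the detection constraint is relaxed by the Markov inequality, and a linear attack minimizes a one-step cost. The main convergence theorem [1, Theorem 2] states that, with the gains of the attack fixed, the Lagrange multiplier approaches the set on which the relaxed constraint is tight. A variant driven by alarms is given in [1, Theorem 3]. Both need $O(t)$ simulation steps in slot $t$, and neither asserts long-run optimality. Our contributions are as follows.

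1. We keep the low-complexity multiplier recursion of [1], whose analysis was left open there, and replace the myopic step by a Riccati step. Under strict feasibility and non-increasing step sizes, the multiplier converges almost surely to a point. The attack is optimal for the relaxed problem among all causal attacks (Theorem 1).
2. For the exact constraint, we find the limit of the optimal deviation as $J\to\infty$, again under strict feasibility. If every node is attacked, the formula is exact for all large $J$ (Theorem 2).
3. When the thresholds are nondegenerate and a binding detector has hidden noise, we show that alarm feedback changes the second-order term from $\sqrt{\log J/J}$ to $J^{-2/3}$, up to logarithms. An explicit alarm-driven multiplier update attains this rate, and some logarithmic loss is unavoidable (Theorem 3).

Lagrangian methods for constrained linear quadratic control are well established; see [10], [11] for risk constraints. We also use the Poisson equation method [12] and the stability argument for slowly varying systems [13]. The balance that produces the exponent $2/3$ is related to the square-root tradeoff of [14]. Square-root boundaries [15] and heavy-tailed smoothing kernels [16] motivate parts of the proof of Theorem 3.

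Section II gives the model, and Section III the error dynamics. Sections IV and V treat the relaxed and the exact constraint. Section VI concludes, and the proofs are in the appendices.

## II. System Model

A prime denotes transposition. The constants $C,c>0$ may change from line to line. They do not depend on $J$, on time or on the attack under study.

### A. Sensing and estimation model

The process and the observations of nodes $k=1,\dots,N$ are
$$x(t+1)=Ax(t)+w(t),\qquad y_k(t)=H_kx(t)+v_k(t).$$
The noises are independent, white, centered and Gaussian, and $v_k(t)$ has covariance $R_k\succ0$. Node $k$ has neighbor set $\mathcal N_k$ and computes
$$\hat x^{(k)}(t)=A\hat x^{(k)}(t-1)+G_k\tilde z_k(t)+C_kA\sum_{j\in\mathcal N_k}\big(\hat x^{(j)}(t-1)-\hat x^{(k)}(t-1)\big).\tag{1}$$
At an unattacked node, $\tilde z_k(t)$ is the innovation $z_k(t)=y_k(t)-H_kA\hat x^{(k)}(t-1)$. Its steady-state covariance in the absence of any attack is $\Sigma_k$. The initial estimates are deterministic, and the centralized Kalman filter $\hat x(t)$ is in steady state.

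### B. The $\chi^2$ detector

Node $k$ uses the threshold $\eta_k=\gamma_kJ$. Its *slack* is
$$\sigma_k(t)=\gamma_kJ-\sum_{j=t-J+1}^{t}\tilde z_k(j)'\Sigma_k^{-1}\tilde z_k(j),$$
and it raises an alarm when $\sigma_k(t)\le0$. We set $I_t=1$ if some node raises an alarm in slot $t$, and $I_t=0$ otherwise.

### C. FDI attack

The attacker chooses $\tilde z_k(t)$ freely for $k$ in a fixed nonempty set $\mathcal A$. It knows the model, $J$ and the thresholds, and it may randomize.

**Assumption 1.** The spectral radius of $A$ is below 1. For some matrices $T_k$, recursion (1) is stable when $\tilde z_k=T_kz_k$ for $k\in\mathcal A$.

The second part is [1, Assumption 1], and stability of the process is used in [1, Appendix C]. Assumption 1 is in force throughout.

Some unattacked nodes may be *private*. A private node has a gain of Kalman form, $G_k=P_kH_k'R_k^{-1}$, and only $H_k'R_k^{-1}y_k(t)$ is public. This is the only part of $y_k(t)$ that affects its estimate. At every other node, $y_k(t)$ is public. Put $d_k=\dim y_k-\operatorname{rank}H_k$ at private nodes and $d_k=0$ elsewhere.

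We compare three information patterns. In slot $t$:

- a **blind** attacker knows the public data up to slot $t$;
- an **alarm** attacker also knows $I_1,\dots,I_{t-1}$;
- a **full** attacker knows all $y_k(j)$ with $j\le t$, as in [1].

Without private nodes, the three patterns coincide and the gains are arbitrary. We write $\mathcal F_t$ for the full information, including the attacker's random seed.

### D. The optimization problems

The deviation of an attack is
$$D=\limsup_{T\to\infty}\frac1T\sum_{t\le T}\sum_k\mathbb E|\hat x^{(k)}(t)-x^*|^2,$$
where $x^*$ is the target. For $\alpha\in(0,1)$, the exact problem is
$$\inf D\quad\text{s.t.}\quad\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb P(I_t=1)\le\alpha.\tag{EP}$$
Its values under the three patterns satisfy $D_J^{\rm full}\le D_J^{\rm alarm}\le D_J^{\rm blind}$.

For a common threshold $\eta$, the relaxed problem of [1] is
$$\inf D\quad\text{s.t.}\quad\limsup_{T\to\infty}\frac1T\sum_{t\le T}\sum_k\mathbb E\,\tilde z_k(t)'\Sigma_k^{-1}\tilde z_k(t)\le\bar\gamma:=\frac{\alpha\eta}{J}.\tag{CP}$$
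We take this infimum over all causal attacks with full information.

## III. Error dynamics under attack

**Lemma 1.** Without loss of optimality, an attack is a choice of inputs $u_t$ for a system
$$s_{t+1}=Fs_t+Bu_t+B_\xi\xi_{t+1},$$
where $s_t$ is known under all three patterns and the $\xi_t$ are i.i.d. standard Gaussian. Moreover,
$$\sum_k|\hat x^{(k)}(t)-x^*|^2=c_0(t),\qquad\tilde z_k(t)'\Sigma_k^{-1}\tilde z_k(t)=c_k(t)+\chi_k(t).$$
Here $c_0(t)$ and $c_k(t)-d_k$ are squared norms of affine functions of $(s_t,u_t)$. The variables $\chi_k(t)+d_k$ are $\chi^2$ with $d_k$ degrees of freedom. They are independent of each other and of $\xi$.

We call $\chi_k$ the *hidden noise*, and write $\boldsymbol c=(c_1,\dots,c_N)$.

**Lemma 2.** For $\lambda\in\mathbb R_+^N$ there are a number $g(\lambda)$, a quadratic function $h_\lambda$, a matrix $\Xi_\lambda\succ0$ and a stabilizing affine feedback $\pi_\lambda$, all analytic in $\lambda$, such that under every attack
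$$c_0(t)+\lambda'\boldsymbol c(t)=g(\lambda)+\rho_\lambda(t)+N_\lambda(t),\tag{2}$$
where
$$\rho_\lambda(t)=|\Xi_\lambda^{1/2}(u_t-\pi_\lambda(s_t))|^2,\qquad N_\lambda(t)=h_\lambda(s_t)-\mathbb E[h_\lambda(s_{t+1})|\mathcal F_t].$$
The function $g$ is concave. If $u_t=\pi_\lambda(s_t)$ with $\lambda$ measurable with respect to $\mathcal F_t$, then, writing $\partial_k=\partial/\partial\lambda_k$,
$$c_k(t)=\partial_kg(\lambda)+\partial_kh_\lambda(s_t)-\mathbb E[\partial_kh_\lambda(s_{t+1})|\mathcal F_t].\tag{3}$$

Let $F_\lambda$ be the closed-loop matrix of $\pi_\lambda$. The next lemma allows the multiplier to vary.

**Lemma 3.** For each compact convex $\mathcal K\subset\mathbb R_+^N$ there are $\delta_0>0$ and $\vartheta<1$ with the following property. Suppose that $\lambda(t),\bar\lambda(t)\in\mathcal K$ satisfy, for a constant $C'$ and all $r\le t$,
$$\sum_{j=r}^{t}\big(|\bar\lambda(j+1)-\bar\lambda(j)|+|\lambda(j)-\bar\lambda(j)|\big)\le C'+\delta_0(t-r).$$
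Then $\|F_{\lambda(t)}\cdots F_{\lambda(r)}\|\le C\vartheta^{t-r}$, with $C$ depending on $C'$. In particular, the inputs $u_t=\pi_{\lambda(t)}(s_t)$ give
$$|s_t|\le C\sum_{r\le t}\vartheta^{t-r}(1+|\xi_r|).\tag{4}$$

*Proofs.* See Appendix A.

## IV. Attack design under the relaxed constraint

### A. Updating the multiplier on the actual trajectory

Let $b(t)>0$ be non-increasing, with $\sum b(t)=\infty$ and $\sum b(t)^2<\infty$. Starting from $\nu_1\in[0,A_0]$, the attacker uses
$$u_t=\pi_{\nu_t\mathbf 1}(s_t),\qquad\nu_{t+1}=\Big[\nu_t+b(t)\Big(\sum_{k=1}^Nc_k(t)-\bar\gamma\Big)\Big]_0^{A_0}.\tag{5}$$
The brackets denote projection onto $[0,A_0]$. The work per slot does not grow with $t$. Without private nodes, the multiplier recursion is that of OLAADE-KKT-1-LC in [1]. The attack step is different, and we make no claim about the myopic one.

### B. Convergence analysis

**Theorem 1.** Suppose that some attack with $D<\infty$ satisfies the constraint of (CP) strictly. Then $g(\nu\mathbf 1)-\nu\bar\gamma$ has a unique maximizer $\nu^*\ge0$, and its maximum is the value of (CP). If $A_0\ge\nu^*$, then under (5):

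1. $\nu_t\to\nu^*$ almost surely;
2. the time average of $c_0(t)$ converges to the value of (CP), and that of $\sum_k\tilde z_k(t)'\Sigma_k^{-1}\tilde z_k(t)$ converges to a constant at most $\bar\gamma$.

Both averages converge almost surely and in mean.

*Proof.* See Appendix B.

## V. Attack design under the exact constraint

In this section $\alpha$ and $\gamma=(\gamma_1,\dots,\gamma_N)$ are fixed, and $J$ is large.

### A. The leading term

**Assumption 2.** Some attack with $D<\infty$ has $\limsup_T T^{-1}\sum_{t\le T}\mathbb Ec_k(t)<\gamma_k$ for all $k$.

If the unattacked filter is stable and $\gamma_k>\dim y_k$, then leaving the sensors alone is such an attack. Define
$$V_0=g(0),\qquad V=\max_{\lambda\ge0}\{g(\lambda)-\lambda'\gamma\},\qquad D_\infty=\alpha V_0+(1-\alpha)V,$$
and let $\lambda^*$ be a maximizer. By Appendix A, $V_0$ is the least deviation without constraints. Likewise, $V$ is the least deviation when the mean statistic of each node $k$ is at most $\gamma_k$.

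**Theorem 2.** Under Assumption 2, for each information pattern, $D_J\ge D_\infty-C/J$ and $D_J\to D_\infty$. If every node is attacked, then $D_J=D_\infty$ for all sufficiently large $J$.

*Proof.* See Appendix C.

With a common threshold, every attack feasible for (CP) has $D\ge V$. The relaxation therefore loses at least $\alpha(V-V_0)$ in the limit.

### B. Description of the algorithms

**Assumption 3.** The set $\mathcal B=\{k:\lambda_k^*>0\}$ of binding nodes is nonempty, $\partial_kg(\lambda^*)<\gamma_k$ for $k\notin\mathcal B$, and $\Omega=-\nabla^2_{\mathcal B}g(\lambda^*)\succ0$.

This holds for Lebesgue-almost every $\gamma$ satisfying Assumption 2 and $V>V_0$ (Appendix A).

Our attacks alternate between *stealth phases* of $J^2$ slots and *free phases*. A free phase uses $\pi_0$ for as long as the alarm budget permits; its length is given in Appendix C.

Count time from the start of a stealth phase. For each $k\in\mathcal B$, the attacker builds a command path $U_k(t)$ with $U_k(0)=0$. With $a(t)=U(t)-U(t-1)$, it applies
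$$u_t=\pi_{\lambda(t)}(s_t),\qquad\lambda_{\mathcal B}(t)=\lambda^*_{\mathcal B}-\Omega^{-1}a(t),\qquad\lambda_k(t)=0\ \ (k\notin\mathcal B).\tag{6}$$
By (3), this gives $c_k-\gamma_k$ a drift close to $a_k$. The tracking errors, without and with the hidden noise, are
$$Z_k^\circ(t)=\sum_{j\le t}(c_k(j)-\gamma_k)-U_k(t),\qquad Z_k(t)=Z_k^\circ(t)+\sum_{j\le t}\chi_k(j).$$
Put
$$\ell=\log^2J,\qquad L=\lceil J^{1/3}/\log^3J\rceil,\qquad m=\lceil J/L\rceil,\qquad t_r=\lfloor rJ/L\rfloor.$$
Cell $r$ is the interval $(t_{r-1},t_r]$, so a window has $L$ cells. To *abort* means to set $a=0$ for the rest of the phase.

**The blind algorithm.** Let $\delta_k=\sqrt{2d_k\log J/J}+J^{-3/5}$. Make $U_k$ linear on each cell, with
$$U_k(t_{r+1})=-Z_k^\circ(t_r)-\delta_kt_{r+1}.$$
Abort if this would require $|a_k|>2\ell/\sqrt m$.

**The alarm-driven algorithm.** Let $W=20\ell\sqrt m$, $M=C''\ell W$ and $\bar a=30NM/m$, where $C''$ is a large constant. Let $\kappa$ be the law of an integer drawn as follows: choose $i\ge1$ with probability $2^{-i}$, and then choose uniformly from $\{0,\dots,2^i-1\}$.

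Split every cell into $2N$ nearly equal parts, in the same way in each window. Node $k$ owns part $k$ in even windows and part $N+k$ in odd windows.

For each $k\in\mathcal B$, with the index $k$ omitted, initialize $\hat\Delta(r)=0$ for $r\le L+1$ and $\omega(r)=0$ for $r\le0$. In cell $r=1,2,\dots$:

1. *Filter.* Set
$$\omega(r)=\hat\Delta(r)+\sum_{j\ge0}\kappa_j\,\omega(r-L-j).$$
Abort unless
$$|\omega(r)-\omega(r-1)|\le M,\qquad|\omega(r)-\omega(r-L)-\hat\Delta(r)|\le M/2.\tag{7}$$
2. *Base path.* Make $U^0$ linear on the cell, with $U^0(t_r)=-\omega(r)-2Mr/L$. The command $U$ is $U^0$ plus a nonnegative probe. The probe is zero except in step 3.
3. *Probe* (for $r>L$). In the owned part, raise the probe by $\bar a$ per slot. Stop at the first slot $t^*$ at which $I_{t^*}=1$ or $U(t^*)-U(t^*-J)\ge-\hat\Delta(r)$. If its height is then $P$, its height $j$ slots later is $(P-\bar aj-f(j))^+$, where
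$$f(j)=8\ell\big(\sqrt{j+\ell^4}-\ell^2\big).$$
4. *One-bit update* (for $r>L$). Set $\hat\Delta(r+1)=\hat\Delta(r)+W(2I_{t^*}-1)$.

### C. Performance analysis

**Theorem 3.** Let Assumptions 2 and 3 hold, and suppose that $d_k\ge1$ for some $k\in\mathcal B$. As $J\to\infty$,
$$D_J^{\rm blind}-D_\infty=\Big((1-\alpha)\sum_{k\in\mathcal B}\lambda_k^*\sqrt{2d_k}+o(1)\Big)\sqrt{\frac{\log J}{J}}.\tag{8}$$
For all large $J$,
$$c\,\frac{(\log J\,\log\log J)^{1/3}}{J^{2/3}}\le D_J^{\rm alarm}-D_\infty\le C\,\frac{\log^6J}{J^{2/3}},\tag{9}$$
$$D_J^{\rm full}-D_\infty\ge cJ^{-2/3}.\tag{10}$$
The two algorithms attain the upper bounds in (8) and (9). These upper bounds do not need the condition on $d_k$.

*Proof.* See Appendices D and E.

### D. Discussion

1. The condition on $d_k$ says that a private node with redundant sensors limits the attack. For example, let the unattacked filter be stable, and let such a node have $\dim y_k<\gamma_k<\partial_kg(0)$, so that the unconstrained attack trips its detector. If the other thresholds are large enough, one can take $\mathcal B=\{k\}$.
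2. Step 4 is a delta modulator for $Z_k(t)-Z_k(t-J)$. Summing its estimates over successive windows would accumulate their errors. The kernel $\kappa$ keeps the effect of these errors on the increments of $\omega$ logarithmic.
3. The simulations of [1], with $J=10$, showed little benefit from access to the alarms. For long windows, Theorem 2 shows that there is none at leading order. Under the hypotheses of Theorem 3, a defender who conceals the alarms gains a factor $J^{1/6+o(1)}$ in the second-order term.

## VI. Conclusions

For a stable process and under strict feasibility, a multiplier updated along one trajectory solves the relaxed steering problem over all causal attacks. For the exact problem we found the long-window limit and, under the hypotheses of Theorem 3, the second-order exponent for each information pattern. The power of the logarithm in (9) remains open, as do short windows and unknown models. We report no numerical experiments.

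## Appendix A: Proofs of Lemmas 1–3, and duality

**Lemma 1.** At a private node, let $\Pi_k$ be the orthogonal projector onto the range of $R_k^{-1/2}H_k$. We have $\Sigma_k=H_k\bar P_kH_k'+R_k$, where $\bar P_k$ is the prediction error covariance. Hence $R_k^{-1/2}\Sigma_kR_k^{-1/2}$ preserves this range and is the identity on its complement.

The statistic is therefore a quadratic form in $\Pi_kR_k^{-1/2}z_k(t)$, plus $|(I-\Pi_k)R_k^{-1/2}v_k(t)|^2$. The latter term is $\chi_k(t)+d_k$. It is independent of the process and of all public data, and it enters no estimate.

At an attacked node, write $\tilde z_k=\Sigma_k^{1/2}u_k$, so that the statistic is $|u_k|^2$. Projecting $u_k$ onto the row space of $G_k\Sigma_k^{1/2}$ changes no estimate and increases no statistic. An alarm attacker can still compute the bits it would have seen without the projection. We therefore restrict $u_k$ to that space. The stacked estimates then satisfy
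$$\hat X(t)=\bar F\hat X(t-1)+\bar Gy^{\rm pub}(t)+\bar Bu_t,\qquad\bar B\text{ injective}.\tag{11}$$
Take $s_t=(\hat x(t),y^{\rm pub}(t),\hat X(t-1))$, and let $\xi_t$ be the normalized innovation of the public data. ∎

**Lemma 2.** We use the following fact [17, Ch. 21]. Consider the cost $|Ps+Qu|^2$ with $Q$ injective. Its Riccati equation has a unique stabilizing solution, which is positive semidefinite, if $(F,B)$ is stabilizable and
$$zs=Fs+Bu,\qquad Ps+Qu=0,\qquad|z|=1$$
force $s=0$ and $u=0$.

Apply this to the quadratic part of $c_0+\lambda'\boldsymbol c$. Injectivity follows from (11), and stabilizability from Assumption 1. In the displayed equations, the first two components of $s$ vanish because $A$ is stable. The term $c_0$ then gives $z\hat X=0$, and so $\bar Bu=0$.

The linear part of $h_\lambda$ solves a linear system with the invertible matrix $I-F_\lambda'$. Completing the square gives (2) as an identity in $(s_t,u_t)$, with $\Xi_\lambda\succeq\bar B'\bar B$. The derivative of the Riccati equation at its solution is the invertible map $X\mapsto X-F_\lambda'XF_\lambda$, so the implicit function theorem gives analyticity. Differentiating (2) at fixed $(s_t,u_t)$ gives (3). Concavity is shown below. ∎

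**Lemma 3.** Put $|x|_\lambda^2=\sum_{j\ge0}|F_\lambda^jx|^2$. These norms are uniformly equivalent on $\mathcal K$. By smoothness and compactness, for some $\vartheta_0\in(0,1)$,
$$|F_\lambda x|_{\bar\lambda}\le\vartheta_0e^{C|\lambda-\bar\lambda|}|x|_{\bar\lambda},\qquad|x|_\lambda\le e^{C|\lambda-\bar\lambda|}|x|_{\bar\lambda}.$$
Multiply these inequalities along the sequence, and choose $\delta_0$ with $\vartheta_0e^{C\delta_0}<1$. ∎

**Averages and duality.** Fix a Banach limit LIM. For a process with bounded Cesàro means of $\mathbb E|X_t|$, put
$$\langle X_t\rangle=\operatorname{LIM}_T\frac1T\sum_{t\le T}\mathbb EX_t.$$
This average is linear, positive, invariant under time shifts, and at most the corresponding limsup. The *frequency* of an event is the average of its indicator.

If $D<\infty$, then (11) gives $\langle|s_t|^2+|u_t|^2\rangle\le C(1+D)$. Thus $\langle N_\lambda\rangle=0$, and
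$$D+\lambda'\langle\boldsymbol c\rangle\ge g(\lambda).\tag{12}$$
Under $\pi_\mu$, equations (2) and (3) give
$$\langle\boldsymbol c\rangle=\nabla g(\mu),\qquad D=g(\mu)-\mu'\nabla g(\mu).\tag{13}$$
Substituting (13) into (12) shows that $g$ lies below its tangents, so it is concave.

Under Assumption 2, (12) gives $g(\lambda)-\lambda'\gamma\le C-c|\lambda|$, so $\lambda^*$ exists. It satisfies $\partial_kg(\lambda^*)\le\gamma_k$, with equality when $\lambda_k^*>0$. Hence $\pi_{\lambda^*}$ has deviation $V$.

**Genericity of Assumption 3.** If $V>V_0$, then $\lambda^*\ne0$. Fix its support $\mathcal B$. If $\Omega$ is singular, then $\gamma_{\mathcal B}$ is a critical value of $\lambda_{\mathcal B}\mapsto\nabla_{\mathcal B}g(\lambda_{\mathcal B},0)$. Such values form a null set by Sard's theorem. If $\partial_kg(\lambda^*)=\gamma_k$ for some $k\notin\mathcal B$, then $(\gamma_{\mathcal B},\gamma_k)$ lies in a smooth image of a space of smaller dimension, which is also null.

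## Appendix B: Proof of Theorem 1

The function $G(\nu)=g(\nu\mathbf 1)-\nu\bar\gamma$ is concave and analytic. By (12) and strict feasibility, it tends to $-\infty$. It is therefore constant on no interval, and its maximizer is unique. By (12), every feasible attack has $D\ge G(\nu^*)$.

*Stability.* Since $c_k\ge0$, the multiplier decreases by at most $b(t)\bar\gamma$ in slot $t$. Its total variation over slots $r,\dots,t$ is thus at most $A_0+2\bar\gamma\sum_{j=r}^tb(j)$, on every sample path. As $b(j)\to0$, Lemma 3 applies with a deterministic constant. By (4), all moments of $s_t$ are bounded in $t$. Consequently $\|\nu_{t+1}-\nu_t\|_{L^2}\le Cb(t)$.

*Convergence.* Put $\Psi(\nu,s)=2(\nu-\nu^*)\frac{d}{d\nu}h_{\nu\mathbf 1}(s)$. The projection is nonexpansive, so (3) and concavity give
$$(\nu_{t+1}-\nu^*)^2\le(\nu_t-\nu^*)^2-2b(t)\big(G(\nu^*)-G(\nu_t)\big)+\epsilon_t,\tag{14}$$
where
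$$\epsilon_t=b(t)\big(\Psi(\nu_t,s_t)-\mathbb E[\Psi(\nu_t,s_{t+1})|\mathcal F_t]\big)+b(t)^2\big(\mathbf 1'\boldsymbol c(t)-\bar\gamma\big)^2.$$
The term $\epsilon_t$ is the sum of three parts:

- a martingale difference with variance $O(b(t)^2)$;
- the telescoping term $b(t)\Psi(\nu_t,s_t)-b(t+1)\Psi(\nu_{t+1},s_{t+1})$;
- a remainder with $L^1$ norm $O(b(t)-b(t+1)+b(t)^2)$.

Also $b(t)\Psi(\nu_t,s_t)\to0$ almost surely, since its second moments are summable. Hence $\sum\epsilon_t$ converges almost surely.

By (14), $(\nu_t-\nu^*)^2-\sum_{j<t}\epsilon_j$ is non-increasing and bounded below. So $(\nu_t-\nu^*)^2$ converges, and $\sum b(t)(G(\nu^*)-G(\nu_t))<\infty$. Since $\sum b(t)=\infty$, the limit is zero.

*Performance.* Let $s_t^0$ be the stationary trajectory of $\pi_{\nu^*\mathbf 1}$ driven by the same noise. Stability gives
$$\sum_{t\le T}|s_t-s_t^0|^2\le C|s_1-s_1^0|^2+C\sum_{t\le T}|\nu_t-\nu^*|^2(1+|s_t|^2).$$
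By (4) and the law of large numbers, this is almost surely $o(T)$. The time averages of the costs therefore have the same limits as along the ergodic process $s^0$, and the hidden noise averages to zero. By (13), the limits are
$$G(\nu^*)-\nu^*\dot G(\nu^*)=G(\nu^*)\qquad\text{and}\qquad\bar\gamma+\dot G(\nu^*)\le\bar\gamma.$$
Bounded second moments give convergence in mean. ∎

## Appendix C: Proof of Theorem 2

### 1. The structure of nearly optimal attacks

Put
$$q_t=1-I_t,\qquad p_t=\frac1J\sum_{j=0}^{J-1}q_{t+j},\qquad\beta=\langle p_t(1-p_t)\rangle,\qquad\operatorname{dis}(h)=\langle|q_{t+h}-q_t|\rangle.$$
Let $g_\circ=2g(\lambda^*/2)-g(0)-g(\lambda^*)\ge0$. If $g_\circ=0$, then $g$ is affine on the segment $[0,\lambda^*]$, so $V=V_0$. In that case (12) gives $D_J\ge D_\infty$. We therefore assume $g_\circ>0$ for the lower bounds. Assumption 3 implies this.

**Lemma 4.** Let $1/J\le\varepsilon\le1$. Every attack feasible for (EP) with $D\le D_\infty+\varepsilon$ satisfies
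$$\operatorname{dis}(h)\le C\varepsilon\quad(|h|\le J),\qquad\langle p_t\rho_{\lambda^*}(t)\rangle\le C\varepsilon,\tag{15}$$
$$D-D_\infty\ge\frac1J\sum_k\lambda_k^*\langle q_t\sigma_k(t)\rangle-C\sqrt{\varepsilon/J}.\tag{16}$$

*Proof.* We have
$$2\beta=J^{-2}\sum_{i,j=0}^{J-1}\operatorname{dis}(i-j)\ge\frac1{2J}\sum_{|j|\le J/2}\operatorname{dis}(j).$$
For $0\le h\le J/2$, average the inequality $\operatorname{dis}(h)\le\operatorname{dis}(j)+\operatorname{dis}(h-j)$ over $0\le j\le J/2$. This gives $\operatorname{dis}(h)\le16\beta$. By subadditivity,
$$\operatorname{dis}(h)\le48\beta\qquad(|h|\le J).\tag{17}$$

Let $r_t$ be either $p_t$ or $p_t(1-p_t)$. These weights depend on the future, so we must bound their correlation with the noise. Note that $|r_{t+1}-r_t|\le|q_{t+J}-q_t|/J$. The total variation $\mathcal V_t$ of $r$ on $[t-J,t+J]$ thus satisfies $\mathcal V_t\le2$ and $\langle\mathcal V_t^2\rangle\le C\beta$.

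Let $\zeta_t$ be martingale differences with $\langle\zeta_t^2\rangle\le C$. Since $r_{t-J}$ is $\mathcal F_{t-1}$-measurable,
$$\langle r_t\zeta_t\rangle=\frac1J\Big\langle\sum_{j=0}^{J-1}(r_{t+j}-r_{t-J})\zeta_{t+j}\Big\rangle.$$
Summation by parts bounds the inner sum by $2\mathcal V_t\max_{j<J}|\zeta_t+\dots+\zeta_{t+j}|$. The Cauchy–Schwarz and Doob inequalities give $|\langle r_t\zeta_t\rangle|\le C\sqrt{\beta/J}$.

Write $N_\lambda(t)=\zeta_t+\bar h_t-\bar h_{t+1}$, where $\bar h_t=\mathbb E[h_\lambda(s_t)|\mathcal F_{t-1}]$. Here $\zeta_t$ is affine in $(s_{t-1},u_{t-1})$, with coefficients polynomial in $\xi_t$, so $\langle\zeta_t^2\rangle\le C$. The telescoping part contributes $O(1/J)$. For $\lambda\in\{0,\lambda^*/2,\lambda^*\}$ we obtain
$$|\langle r_tN_\lambda(t)\rangle|+|\langle r_t\chi_k(t)\rangle|\le C\delta,\qquad\delta:=\sqrt{\beta/J}+1/J.\tag{18}$$

Shift invariance gives
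$$\langle p_t(\gamma_k-c_k(t)-\chi_k(t))\rangle=\langle q_t\sigma_k(t)\rangle/J\ge0.\tag{19}$$
Take (2) at $0$ with weight $1-p_t$, and at $\lambda^*$ with weight $p_t$. Since $\langle p_t\rangle\ge1-\alpha$ and $V\ge V_0$,
$$D\ge D_\infty+\Theta+\frac1J\sum_k\lambda_k^*\langle q_t\sigma_k(t)\rangle-C\delta,\tag{20}$$
where $\Theta=\langle(1-p_t)\rho_0+p_t\rho_{\lambda^*}\rangle$.

The left side of (2) is affine in $\lambda$. Therefore
$$\rho_0+\rho_{\lambda^*}\ge g_\circ+2N_{\lambda^*/2}-N_0-N_{\lambda^*}.$$
Multiplying by $p_t(1-p_t)$ and using (18) gives $g_\circ\beta\le\Theta+C\delta$. By (20), $\Theta\le\varepsilon+C\delta$. Hence $\beta\le C\varepsilon$, $\delta\le C\sqrt{\varepsilon/J}$ and $\Theta\le C\varepsilon$. The claims follow from (17) and (20). ∎

Taking $\varepsilon=1/J$ proves $D_J\ge D_\infty-C/J$.

### 2. Time sharing

Suppose that every stealth phase has expected deviation at most $V+\varepsilon_1$ per slot, with $\varepsilon_1$ bounded, and expected alarm fraction at most $\varepsilon_2=o(1)$. Give each free phase $\lfloor(\alpha-\varepsilon_2)J^2/(1-\alpha)\rfloor$ slots. The attack is then feasible even if every free slot raises an alarm.

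In all our constructions, Lemma 3 applies with $\bar\lambda$ constant on each phase, so (4) holds uniformly over the phases. By (2), a free phase has expected total deviation $V_0$ times its length, plus $O(1)$. Hence
$$D\le D_\infty+(1-\alpha)\varepsilon_1+O(\varepsilon_2+J^{-2}).\tag{21}$$

For small $\delta>0$, let $\mu$ maximize the dual function for the thresholds $\gamma-\delta\mathbf 1$, and use $\pi_\mu$ in the stealth phases. By (3), a window sum inside such a phase has mean at most $J(\gamma_k-\delta)+C$ and variance $O(J)$. Chebyshev's inequality gives $\varepsilon_2=O(1/J)$ for fixed $\delta$. As a function of the thresholds, $V$ is convex and finite near $\gamma$, and hence continuous there. Letting $J\to\infty$ and then $\delta\to0$ proves $\limsup D_J^{\rm blind}\le D_\infty$.

### 3. All nodes attacked

Now (11) has no noise, and $h_\lambda,\pi_\lambda$ depend only on $\hat X(t-1)$. Under $\pi_\mu$ the estimates converge to a point at which $c_k<\gamma_k$. For fixed $J$, a stealth phase of any length therefore has a bounded number of alarms. Letting the phase lengths grow, and then $\delta\to0$, gives $D_J\le D_\infty$.

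For the converse, consider a feasible attack with $D<\infty$. Identity (2) now holds without conditional expectations, so we may use $\lambda=p_t\lambda^*$. Write $\rho(t)$ for the corresponding $\rho_\lambda(t)$. Concavity gives
$$g(p\lambda^*)\ge(1-p)g(0)+pg(\lambda^*)+g_\circ p(1-p).$$
Together with (19), this yields
$$D\ge D_\infty+g_\circ\beta+\langle\rho\rangle-\frac CJ\big\langle|q_{t+J}-q_t|\,(1+|\hat X(t)|^2)\big\rangle.$$
For large $J$, Lemma 3 applies to $p_t\lambda^*$ and gives $|\hat X(t)|^2\le C+C\sum_{r\le t}\vartheta^{t-r}\rho(r)$. By (17), the subtracted term is at most $C(\beta+\langle\rho\rangle)/J$. Thus $D\ge D_\infty$ once $J$ exceeds a constant that does not depend on the attack. ∎

## Appendix D: Upper bounds in Theorem 3

We use Cramér's theorem [18, Ch. VIII]. For $d_k\ge1$, uniformly in $0\le x\le\sqrt{\log J}$,
$$\mathbb P\Big(\sum_{t\le J}\chi_k(t)\ge x\sqrt{2d_kJ}\Big)=(1+o(1))(1-\Phi(x)),\tag{22}$$
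where $\Phi$ is the standard normal distribution function.

### 1. Following a command

**Lemma 5.** Let the command in (6) be predictable. Suppose that on every sample path $|a(t)|\le C/\ell$ and
$$\sum_{t\in\mathcal I}\big(|a(t)|^2+|a(t+1)-a(t)|\big)\le C\sqrt{|\mathcal I|}\tag{23}$$
for all intervals $\mathcal I$ of length at most $J$. For large $J$, with probability at least $1-J^{-5}$, the following hold throughout a stealth phase:

- no node outside $\mathcal B$ raises an alarm after the first window;
- for $k\in\mathcal B$ and $|t-t'|\le J$,
$$|Z_k(t)-Z_k(t')|,\ \ |Z_k^\circ(t)-Z_k^\circ(t')|\le\ell\sqrt{|t-t'|}.\tag{24}$$

*Proof.* By (4), $s_t$ has uniformly sub-Gaussian tails. So $|s_t|^2\le C\log J$ throughout the phase, except with probability $O(J^{-6})$.

The variables $\chi_k(t)$ and $\partial_kh_{\lambda(t)}(s_{t+1})-\mathbb E[\partial_kh_{\lambda(t)}(s_{t+1})|\mathcal F_t]$ are martingale differences with uniformly exponential tails. Truncate them at $C\log J$ and recenter. Each changes by at most $J^{-10}$ in $L^1$. Markov's inequality for these changes, Azuma's inequality and a union bound show that all their interval sums are at most $C\log^{3/2}J\sqrt{|\mathcal I|}$ in absolute value, except with probability $O(J^{-6})$.

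Now sum (3) over $\mathcal I$. By (23), the telescoping terms and the changes of $\lambda(t)$ contribute $O(\log J\sqrt{|\mathcal I|})$. For $k\in\mathcal B$,
$$\partial_kg(\lambda(t))-\gamma_k=a_k(t)+O(|a(t)|^2),$$
which proves (24). For $k\notin\mathcal B$, this drift is at most $-c$, so $\sigma_k\ge cJ-\ell\sqrt J>0$. ∎

Call this event, together with the bound $|s_t|^2\le C\log J$, the *good event*. On it, $\rho_{\lambda^*}(t)\le C|a(t)|^2\log J$. Summing (2) over the phase shows that in (21) we may take any $\varepsilon_1$ that bounds
$$J^{-2}\,\mathbb E\Big[-\sum_k\lambda_k^*\sum_{t\le J^2}(c_k(t)-\gamma_k)+C\log J\sum_{t\le J^2}|a(t)|^2\Big]+O(J^{-2}).\tag{25}$$
Here $c_k$ may be replaced by $c_k+\chi_k$, which has the same mean. Both are nonnegative, so the complement of the good event contributes a negligible amount.

### 2. The blind algorithm

The abort rule ensures (23). On the good event, (24) shows that no abort occurs and that
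$$\Big|\sum_{j\le t}(c_k(j)-\gamma_k)+\delta_kt\Big|\le\ell\sqrt{2m}=o(J^{2/5}).$$
After the first window, an alarm at $k\in\mathcal B$ then requires the hidden window sum to exceed $\sqrt{2d_kJ\log J}$. By (22), $\varepsilon_2=O(J^{-1/2})$. By (25), $\varepsilon_1=\sum_k\lambda_k^*\delta_k+o(J^{-1/2})$. Now (21) gives the upper bound in (8).

### 3. The alarm-driven algorithm

Fix $k\in\mathcal B$ and omit it from the notation. For $t\ge J$, put
$$Y(t)=U(t)-U(t-J),\qquad Y^0(t)=U^0(t)-U^0(t-J),\qquad\Delta(t)=Z(t)-Z(t-J).$$
Then $\sigma(t)=-Y(t)-\Delta(t)$.

*The command is admissible.* Before an abort, (7) gives, on each cell $r>L$,
$$-3M\le Y^0(t)+\hat\Delta(r)\le-M.\tag{26}$$
Since $Y^0$ is linear on the cell, its slope is at most $3M/m\le\bar a$ in absolute value.

In the owned part, the probe of the previous window is zero, so $Y$ equals $Y^0$ plus the current probe. Elsewhere, $Y\le Y^0$. By (26), the rise takes at most $m/(10N)+1$ slots. The descent is at least as fast, so the probe ends inside its part.

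The increments of $f$ are decreasing and at most $4/\ell$. The square of the $j$th increment is at most $C\min(j^{-1/2},\ell^2/j)$. Thus in each cell the variation of $a$ is bounded, and
$$\sum_{t\in\text{cell}}|a(t)|^2\le C(M^2/m+\ell^2\log J)\le C\ell^4.\tag{27}$$
These bounds and $\ell^4/m\le J^{-1/2}$ give (23). From now on we work on the good event. The next two steps form one induction on the cell number, which shows that no abort occurs.

*The one-bit estimate tracks $\Delta$.* Let $\bar Z(r)=Z(t_r)$, with $\bar Z(r)=0$ for $r\le0$. Put
$$e(r)=\hat\Delta(r)-\bar Z(r)+\bar Z(r-L).$$
By (24), $\Delta$ varies by at most $W/10$ over a cell. Also $|e(r)-e(r-1)|\le2W$ for all $r$, and $|e(L+1)|\le\ell\sqrt J=o(LW)$.

If $e(r)\le-W/10$, the probe cannot reach its stopping level without an alarm. Then $e$ increases by at least $0.9W$. After $o(L)$ probed cells, we therefore have $e\ge-2W$ for all binding nodes, and this persists.

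From then on, (26) gives $Y^0+\Delta\le-M+3W<0$. So only the node being probed can raise an alarm. During the rise, $Y\le-\hat\Delta(r)+2\bar a$. If $e(r)>W/2$, the rise thus ends without an alarm, and $e$ decreases by at least $0.9W$. After another $o(L)$ cells, $e\le2W$, and this also persists. In particular,
$$|e(r)|\le2W\qquad(r\ge2L).\tag{28}$$

*The filter satisfies (7).* Write $\nabla$ for the first difference and $*$ for convolution. The kernel satisfies
$$\kappa_j\le\frac C{(1+j)^2},\qquad\|\nabla\kappa^{*n}\|_1\le\frac2{n+1}.\tag{29}$$
The first bound follows from $\kappa_j=\sum_{i\ge1:\,2^i>j}4^{-i}$. For the second, condition on the $n$ scales drawn. If the largest is $i$, the convolution has a first difference of norm at most $2\cdot2^{-i}$. Each variable $2^{-i}$ can be coupled to lie below a uniform variable on $(0,1)$. The minimum of $n$ such uniforms has mean $1/(n+1)$. The case $n=0$ is immediate.

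A phase has $JL$ cells. By (24),
$$|\bar Z(r)-\bar Z(r-j)|\le CW\big(\sqrt j+\min(j,JL)/\sqrt L\big).$$
With (29), this gives $|\kappa*\bar Z-\bar Z|\le CW$. Solving the filter recursion yields
$$(\omega-\bar Z)(r)=\sum_{n=0}^{J}(\kappa^{*n}*\psi)(r-nL),\qquad\psi(r)=e(r)+(\kappa*\bar Z-\bar Z)(r-L).$$

Split $\psi=\psi_1+\psi_2$, where $\psi_1(r)=e(r)1\{r\le2L\}$. By (28), $|\psi_2|\le CW$. By (29), it contributes at most $CW\log J$ to $\nabla\omega$.

The sequence $\nabla\psi_1$ is bounded by $2W$ and supported on $2L+1$ consecutive points. A random walk whose steps are at least $L$ visits such a set at most three times. So $\psi_1$ contributes at most $6W$. Hence $|\nabla\omega|\le CW\log J$, and
$$|\omega(r)-\omega(r-L)-\hat\Delta(r)|\le CW\log J\sum_j\kappa_j\min(j,JL)\le CW\log^2J.$$
These constants do not depend on $C''$, and the bounds at $r$ use only the probes in earlier cells. For large $C''$, (7) holds at $r$, which closes the induction.

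*Alarms.* Consider a probe in a cell $r>2L$. By (26) and (28), its rise lasts more than one slot, and there is no alarm at $t^*-1$. While the probe remains positive,
$$(Y+\Delta)(t^*+j)\le2\bar a-f(j)+2\ell\sqrt{j+1}.$$
For $j\ge4\ell^4$ we have $f(j)\ge4\ell\sqrt j$, so the right side is negative. Once the probe is zero, the node raises no alarm. Thus
$$\varepsilon_2=O(\ell^4/m+1/J).$$

*Deviation.* At $t=iJ$ with $i\ge3$, the probes vanish, and (26) and (28) give $\sigma(t)\le4M$. Each of the first two windows has slack at most $\gamma_kJ$. By (25) and (27),
$$\varepsilon_1=O\big(M/J+\ell^4\log J/m+1/J\big).$$
Since $m\sim J^{2/3}\log^3J$, both $\varepsilon_1$ and $\varepsilon_2$ are $O(J^{-2/3}\log^6J)$. Now (21) gives the upper bound in (9). ∎

## Appendix E: Lower bounds in Theorem 3

Consider a feasible attack with $D\le D_\infty+\varepsilon$, so that Lemma 4 applies. Fix $k\in\mathcal B$ with $d_k\ge1$, and write $\sigma=\sigma_k$ and $\chi=\chi_k$.

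### 1. Blind attacks

By the upper bound, we may take $\varepsilon=C\sqrt{\log J/J}$. Let $\bar\chi_t$ be the sum of $\chi$ over the window ending at $t$. For a blind attack, $\bar\chi_t$ is independent of the pair $(q_{t-J},\sigma(t)+\bar\chi_t)$.

Fix $\theta\in(0,1)$ and put $x=\theta\sqrt{2d_kJ\log J}$. If $\sigma(t)+\bar\chi_t\le x\le\bar\chi_t$, then slot $t$ has an alarm. Hence
$$\big\langle q_{t-J}1\{\sigma(t)+\bar\chi_t\le x\}\big\rangle\,\mathbb P(\bar\chi_t\ge x)\le\operatorname{dis}(J)\le C\varepsilon.$$
By (22), the probability is $J^{-\theta^2/2+o(1)}$, so the first factor tends to zero. Also $\operatorname{dis}(J)\to0$, and $\bar\chi_t/x\to0$ in probability. It follows that
$$\langle q_t\sigma(t)\rangle\ge(1-\alpha-o(1))x.$$
Use this in (16) for every binding node with $d_k\ge1$, and let $\theta\uparrow1$. This completes (8).

### 2. Comparison with the stationary attack

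Let $s_t^0$ be the stationary trajectory of $\pi_{\lambda^*}$ driven by the same $\xi$, and let $c_k^0(t)$ be its cost. Define the *effort*
$$e_t=|s_t-s_t^0|^2+|u_t-\pi_{\lambda^*}(s_t)|^2.$$
The difference $s_t-s_t^0$ is the output of a stable filter with input $u_t-\pi_{\lambda^*}(s_t)$, and $p_t\le p_{t-j}+j/J$. Lemma 4 therefore gives
$$\langle p_te_t\rangle\le C\varepsilon,\qquad\langle q_t\sigma(t)\rangle\le CJ\varepsilon,\qquad\langle|q_t-p_t|+|q_t-p_{t-J}|\rangle\le C\varepsilon.\tag{30}$$
Since $c_k$ is quadratic,
$$|c_k(t)-c_k^0(t)|\le C\big(\sqrt{e_t}\,(1+|s_t^0|)+e_t\big).\tag{31}$$

For fixed $t$ and $0\le j\le J$, write
$$\sigma(t+j)=\sigma(t)+\varphi(j)-X(j),\tag{32}$$
where
$$X(j)=\sum_{i=1}^j\chi(t+i),\qquad\varphi(j)=\sum_{i=1}^j\big(c_k(t+i-J)+\chi(t+i-J)-c_k(t+i)\big).$$
Define $\varphi^0$ in the same way, with $c_k^0$ in place of $c_k$. It is centered and independent of $X$. For $j\ge2$, the density of $X(j)$ is at most $C/\sqrt j$.

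### 3. Full information

Suppose that $\varepsilon=\epsilon_0J^{-2/3}$ with $\epsilon_0\in(0,1)$, and put $T=\lceil J^{2/3}\rceil$. By (15), (30) and Markov's inequality, the following hold together with frequency at least $(1-\alpha)/2$:

- $q_t=q_{t+T}=1$, and $p_t,p_{t-J}\ge1/2$;
- $\sigma(t)$ and $\sigma(t+T)$ are at most $CJ\varepsilon$;
- on $(t,t+T]\cup(t-J,t-J+T]$, the total effort is at most $C\varepsilon T$, and the sum of $1+|s^0|^2$ is at most $CT$.

On this event, (31) and (32) give $|\varphi^0(T)-X(T)|\le C\sqrt{\epsilon_0T}$. By the density bound, this has probability at most $C\sqrt{\epsilon_0}$. For small $\epsilon_0$ we obtain a contradiction, which proves (10).

### 4. Alarm feedback

We allow the attacker to see the alarm bit of each node separately. Put
$$n=\lfloor\tfrac14\log_2J\rfloor,\qquad K=n\log n,\qquad\tau_0=0,\qquad\tau_j=2^{n+j}\quad(1\le j\le n),$$
so that $\tau_n\le\sqrt J$. Suppose that $\varepsilon=\epsilon_0K^{1/3}J^{-2/3}$. The constants below do not depend on $\epsilon_0$.

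Say that an *escape* occurs at $t$ if
$$\sigma(t)\le0,\qquad\sigma(t+j)>0\ \ (1\le j\le\tau_n),\qquad p_t,p_{t-J}\ge\tfrac12.$$
Let $\mathsf f$ be the frequency of escapes. We will prove
$$\frac c{(J\varepsilon)^2}\le\mathsf f\le\frac{C\varepsilon}K.\tag{33}$$
This forces $\epsilon_0^3\ge c$, which is the lower bound in (9).

*What the attacker knows.* Let $\mathcal H_t$ be generated by the seed, the whole sequence $\xi$, all hidden noise of the other nodes, and $\chi$ up to time $t$. The walk $X$ is independent of $\mathcal H_t$.

Run a copy of the attack in which the bit of node $k$ is held at zero after time $t$. The resulting version $\tilde\varphi$ of $\varphi$ is $\mathcal H_t$-measurable. It agrees with $\varphi$ up to and including the first alarm of node $k$ after $t$.

*Small slack requires frequent escapes.* Let $x=C'J\varepsilon$ and $T=\lceil(C'x)^2\rceil$, with $C'$ large. For large $J$ we have $J^{2/3}\le T\le J/8$. By (15) and (30), the event
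$$q_t=q_{t+T}=1,\qquad\sigma(t+T)\le x,\qquad p_t,p_{t-J}\ge\tfrac34$$
has frequency at least $3(1-\alpha)/4$. We remove two parts of it.

First, suppose that node $k$ raises no alarm in $(t,t+T]$. By (32), $X(T)$ then lies in an $\mathcal H_t$-measurable interval of length $x$. This has probability at most $Cx/\sqrt T\le(1-\alpha)/4$.

Second, the number of alarm slots in $(t,t+2T]$, multiplied by $q_t$, has average at most $C\varepsilon T=O(K)$. It therefore reaches $J^{1/6}$ with frequency $o(1)$.

On the remaining event, node $k$ raises an alarm in $(t,t+T]$. If no escape occurred in $(t,t+2T]$, its subsequent alarms would be at most $\tau_n$ slots apart. There would then be at least $T/\tau_n\ge J^{1/6}$ alarms in that interval, which we have excluded. Hence $2T\mathsf f\ge(1-\alpha)/4$, proving the left side of (33).

*Escapes with little retreat are rare.* Call scale $j$ *low* if $\tilde\varphi(\tau_j)\le\frac12\sqrt{\tau_j\log n}$. Condition on $\mathcal H_t$, and suppose that at least $n/2$ scales are low. Select at least $cn/\log n$ low scales whose successive times have ratio at least $n^2$.

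By (32), an escape requires $X(\tau_j)\le\frac12\sqrt{\tau_j\log n}$ at every selected scale. Fourth moments show that $X(\tau_j)\ge-n\sqrt{\tau_j}$ for all $j$, except with probability $O(n^{-3})$. Outside this exception, successive selected scales $i<j$ must satisfy
$$X(\tau_j)-X(\tau_i)\le\big(\tfrac12\sqrt{\log n}+1\big)\sqrt{\tau_j}.$$

These increments are independent, and each has variance at least $\tau_j$. The Gaussian tail at $\frac12\sqrt{\log n}+1$ is $n^{-1/8+o(1)}$, and the Berry–Esseen error is $O(2^{-n/2})$. So each inequality has probability at most $1-n^{-1/4}$. The conditional probability of an escape is therefore $O(n^{-3})$.

The event $\{\sigma(t)\le0,\ p_{t-J}\ge1/2\}$ belongs to $\mathcal H_t$ and has frequency at most $C\varepsilon$, by (30). Escapes with at least $n/2$ low scales thus have frequency $O(\varepsilon n^{-3})$.

*The other escapes are expensive.* At any other escape, $\varphi=\tilde\varphi$ on $[0,\tau_n]$ and $\sum_j\varphi(\tau_j)^2/\tau_j\ge K/8$. Put
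$$Y_j=\frac{\varphi(\tau_j)-\varphi(\tau_{j-1})}{\sqrt{\tau_j}},$$
and define $Y_j^0$ from $\varphi^0$ in the same way. Since $\varphi(\tau_j)/\sqrt{\tau_j}=\sum_{i\le j}2^{-(j-i)/2}Y_i$, Young's inequality gives $|Y|^2\ge K/128$.

We use the Gaussian Hanson–Wright inequality [19], with the linear term bounded separately. If $P$ is a centered polynomial of degree two in independent standard Gaussians, with quadratic part given by the symmetric matrix $Q$, then
$$\mathbb P(|P|>z)\le C\exp\big(-c\min(z^2/\operatorname{Var}P,\ z/\|Q\|)\big).$$
The covariances of $s^0$ decay exponentially. For each unit vector $v$, the polynomial $v'Y^0$ therefore has variance at most $C$ and $\|Q\|\le C2^{-n/2}$. A $1/2$-net of the unit sphere with at most $5^n$ points gives
$$\mathbb P(|Y^0|^2>K/512)\le C5^ne^{-cK}=o(J^{-2}).$$
The same inequality shows that, except with probability $o(J^{-2})$, the sum of $1+|s^0|^2$ over $(t+\tau_{j-1},t+\tau_j]$ and its translate by $-J$ is at most $C\tau_j$, for every $j$.

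Let $E_j$ be the effort on these two intervals. Outside the exceptional events, (31) gives
$$|Y_j-Y_j^0|\le C\big(\sqrt{E_j}+E_j/\sqrt{\tau_j}\big),$$
while $|Y-Y^0|^2\ge K/512$. Since $K\le\tau_1$, it follows that $\sum_jE_j\ge cK$.

On all these intervals, $p\ge1/4$. Distinct escapes are more than $\tau_n$ slots apart, so the effort of a slot is counted at most twice. By (30), these escapes have frequency at most $C\varepsilon/K+o(J^{-2})$. Adding the two kinds of escape proves the right side of (33). ∎
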